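# A Short Proof of the Zhang–Tapia Theorem on Superlinear and Quadratic Convergence of Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tapia [14] gave conditions for the fast convergence of feasible primal-dual interior-point methods on possibly degenerate linear programs. If the iterates stay in a wide neighborhood of the central path, the centering parameter and the duality gap tend to zero, and the fraction of the step to the boundary tends to one, then the gap converges Q-superlinearly. If both parameters approach their limits at least as fast as the $\lambda$-th power of the gap, $0<\lambda\le1$, then the gap has Q-rate $1+\lambda$ and the iterates have R-rate $1+\lambda$. We derive the whole theorem from two elementary lemmas, each proved in a few lines. The proof uses neither strict complementarity nor a division of the variables into large and small ones.

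## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Our subject is the linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{1.1}$$

Let the rows of $B$ be a basis of the null space of $A$. Write $z=(x,y)\in\mathbb R^{2n}$, where $y$ is the dual slack vector, and let $g(z)=x^Ty$ be the duality gap. Put

$$\mathcal M=\{z: Ax=b,\ By=Bc\},\qquad \mathcal F=\{z\in\mathcal M: z\ge0\},\qquad \mathcal S=\{z\in\mathcal F: g(z)=0\}.$$

Thus $\mathcal F$ is the primal-dual feasible set and $\mathcal S$ is the solution set. The positive points of $\mathcal F$ are called strictly feasible, and we suppose that there is one. We write $X,Y,Z$ for the diagonal matrices with diagonals $x,y,z$, and $e$ for the vector of ones. All norms are Euclidean.

The following framework, which goes back to Megiddo [5] and to Kojima, Mizuno and Yoshise [4], is the one analyzed in [14].

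**Algorithm 1.** Start from a strictly feasible $z^0$. For $k=0,1,2,\dots$, write $g_k=g(z^k)$ and perform these steps.

1. Select $\sigma^k\in[0,1)$ and put $\mu^k=\sigma^kg_k/n$.
2. With $z=z^k$ and $\mu=\mu^k$, obtain $\Delta z^k$ from the Newton system
$$A\Delta x=0,\qquad B\Delta y=0,\qquad Y\Delta x+X\Delta y=\mu e-XYe. \tag{1.2}$$
3. Select $\tau^k\in(0,1)$ and put $\alpha^k=\min(1,\tau^k\hat\alpha^k)$, where
$$\hat\alpha^k=\frac{-1}{\min_{1\le j\le 2n}\Delta z^k_j/z^k_j}. \tag{1.3}$$
4. Put $z^{k+1}=z^k+\alpha^k\Delta z^k$.

The first two equations of (1.2) give $\Delta x^T\Delta y=0$. Hence a solution of the homogeneous system satisfies $\Delta x^TX^{-1}Y\Delta x=0$ and must vanish, so (1.2) is uniquely solvable. Summing the last $n$ equations gives $y^T\Delta x+x^T\Delta y=-(1-\sigma^k)g_k<0$. Therefore $\Delta z^k$ has a negative component, and $\hat\alpha^k>0$ is the step-length to the boundary. All iterates are strictly feasible, and

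$$g_{k+1}=\bigl(1-\alpha^k(1-\sigma^k)\bigr)g_k<g_k. \tag{1.4}$$

Zhang, Tapia and Dennis [15] began the study of fast convergence for Algorithm 1. They needed convergence of the iterates for a superlinear rate, and nondegeneracy for a quadratic rate. Ye, Güler, Tapia and Zhang [13] and Mehrotra [6] dispensed with both hypotheses for a predictor-corrector method. Zhang and Tapia [14, Theorem 3.2] did so for the general framework.

The proof in [14] has four ingredients:

- a strictly complementary solution [1] and the partition of the indices that it determines;
- the lemma of Güler and Ye [2], which keeps the large variables away from zero;
- the step bound $\|\Delta z^k\|=O(g_k+\sigma^k)$ of Tapia, Zhang and Ye [10];
- an analysis of the ratios in (1.3) on each side of the partition.

Most of the work lies in the step bound. Its standard proof, found for the affine-scaling step in [13] and in Wright's book [12, Chapter 7], first estimates the step in the small variables. It then treats the large variables through an auxiliary weighted least-squares problem.

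Our proof uses none of these ingredients. We show that the full Newton point $z^k+\Delta z^k$ differs from a nearest solution by at most $\varepsilon_kz^k$, componentwise, where $\varepsilon_k=O(g_k+\sigma^k)$. Solutions are nonnegative, so $\hat\alpha^k\ge1/(1+\varepsilon_k)$ follows at once. The step bound follows from the triangle inequality.

The tools have earlier sources. Lemma 2.1 is a case of Hoffman's error bound [3]. The closest work in method is that of Tseng [11], who used error bounds to prove superlinear convergence of path-following methods with nonisolated solutions. Potra and Sheng [9] analyzed a predictor step for semidefinite programming through the product of the primal and dual errors, the quantity that appears in (2.4) below. Nesterov and Tunçel [7] write a predicted point as a solution plus an error, and they too avoid separating large and small variables; they treat a dual method and assume a sharp, hence unique, dual optimum. We claim no priority for these devices. In particular, only the abstract of [11] was available to us, and an estimate like Lemma 2.2 may occur there. Our contribution is the direct passage from such an estimate to the full theorem of [14].

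Section 2 proves the two lemmas and Section 3 proves the theorem. Section 4 records two consequences of the proof, and Section 5 contains closing remarks.

## 2 Preliminaries

We take two facts of linear programming for granted. The first is the duality theorem, in the form that $\mathcal F\ne\emptyset$ implies $\mathcal S\neq\emptyset$. The second is that a bounded polyhedron is the convex hull of its finitely many vertices.

The null spaces of $A$ and $B$ are orthogonal, so

$$(x-x')^T(y-y')=0\qquad\text{for all } z,z'\in\mathcal M. \tag{2.1}$$

By (1.4), the iterates lie in the level set $\mathcal P=\{z\in\mathcal F: g(z)\le g_0\}$.

**Lemma 2.1.** *The set $\mathcal P$ is bounded, and there is a constant $C$ such that $\operatorname{dist}(z,\mathcal S)\le C\,g(z)$ for all $z\in\mathcal P$.*

**Proof.** Taking $z'=z^0$ in (2.1) gives

$$g(z)=(y^0)^Tx+(x^0)^Ty-g_0\qquad(z\in\mathcal M). \tag{2.2}$$

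So $g$ is affine on $\mathcal M$, and $\mathcal P$ and $\mathcal S$ are polyhedra. They are bounded, by (2.2) and $z^0>0$. Choose $C$ so that the asserted inequality holds at the finitely many vertices of $\mathcal P$. This is possible because a vertex with zero gap belongs to $\mathcal S$. The convex function $\operatorname{dist}(\cdot,\mathcal S)-Cg$ is then nonpositive at the vertices, and hence on $\mathcal P$. ∎

The second lemma compares the full Newton point with an arbitrary solution.

**Lemma 2.2.** *Let $z$ be strictly feasible, let $\omega=\min_i x_iy_i$, and let $\Delta z$ solve (1.2) with $\mu\ge0$. Then, for every $z^*\in\mathcal S$,*

$$\|Z^{-1}(z+\Delta z-z^*)\|\le\frac{\sqrt n\,\mu+\|z-z^*\|^2}{\omega}. \tag{2.3}$$

**Proof.** Put $p=X^{-1}(x+\Delta x-x^*)$ and $q=Y^{-1}(y+\Delta y-y^*)$. By (1.2) and $x_i^*y_i^*=0$,

$$x_iy_i(p_i+q_i)=\mu+x_iy_i-x_i^*y_i-x_iy_i^*=\mu+(x_i-x_i^*)(y_i-y_i^*)=:r_i. \tag{2.4}$$

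Both $z+\Delta z$ and $z^*$ lie in $\mathcal M$, so (2.1) gives $\sum_i x_iy_ip_iq_i=0$. Hence

$$\omega\|(p,q)\|^2\le\sum_i x_iy_i(p_i^2+q_i^2)=\sum_i x_iy_i(p_i+q_i)^2=\sum_i\frac{r_i^2}{x_iy_i}\le\frac{\|r\|^2}{\omega}.$$

Finally, $\|r\|\le\sqrt n\,\mu+\|x-x^*\|\,\|y-y^*\|\le\sqrt n\,\mu+\|z-z^*\|^2$. ∎

## 3 Superlinear and Quadratic Convergence

A positive sequence $\eta_k\to0$ has *Q-rate* $1+\lambda$ if $\eta_{k+1}=O(\eta_k^{1+\lambda})$. A sequence $z^k\to z^\infty$ has *R-rate* $1+\lambda$ if $\|z^k-z^\infty\|$ is bounded by such a sequence $\eta_k$. The next statement is Theorem 3.2 of [14].

**Theorem 3.1 (Zhang–Tapia).** *Suppose that a sequence $\{z^k\}$ produced by Algorithm 1 satisfies*

- **A1.** $g_k\to0$.
- **A2.** $\min_i x_i^ky_i^k\ge\gamma g_k/n$ *for all $k$, with a fixed $\gamma\in(0,1)$.*
- **A3.** $\sigma^k\to0$ *and* $\tau^k\to1$.

*Then*

*(i) the gap converges Q-superlinearly, that is, $g_{k+1}/g_k\to0$.*

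*Suppose in addition that, for some $\lambda\in(0,1]$,*

- **A4.** $\sigma^k=O(g_k^\lambda)$ *and* $1-\tau^k=O(g_k^\lambda)$.

*Then*

*(ii) $\{g_k\}$ has Q-rate $1+\lambda$;*

*(iii) $\{z^k\}$ converges to a point of $\mathcal S$ with R-rate $1+\lambda$.*

**Proof.** Let $\bar z^k$ be the point of $\mathcal S$ nearest to $z^k$. By Lemma 2.1, $\|z^k-\bar z^k\|\le Cg_k$. Lemma 2.2 and A2 then give

$$\|(Z^k)^{-1}(z^k+\Delta z^k-\bar z^k)\|\le\varepsilon_k:=\frac{\sqrt n\,\sigma^k+nC^2g_k}{\gamma}. \tag{3.1}$$

Since $\bar z^k\ge0$, it follows that $1+\Delta z_j^k/z_j^k\ge-\varepsilon_k$ for every $j$. Thus $\hat\alpha^k\ge1/(1+\varepsilon_k)$ and $\alpha^k\ge\tau^k/(1+\varepsilon_k)$. By (1.4),

$$\frac{g_{k+1}}{g_k}\le1-\frac{\tau^k(1-\sigma^k)}{1+\varepsilon_k}\le(1-\tau^k)+\sigma^k+\varepsilon_k. \tag{3.2}$$

(i) Under A1 and A3, the right side of (3.2) tends to zero.

(ii) Under A4 it is $O(g_k^\lambda)$, because $\lambda\le1$.

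(iii) Let $R=\max_{z\in\mathcal P}\|z\|$. By (3.1) and the triangle inequality,

$$\|z^{k+1}-z^k\|\le\|\Delta z^k\|\le R\varepsilon_k+Cg_k. \tag{3.3}$$

Under A4 the right side is $O(g_k^\lambda)$. By (i), $g_{k+1}\le g_k/2$ for all large $k$. Summing a geometric series gives a constant $K>0$ with

$$\sum_{j\ge k}\|z^{j+1}-z^j\|\le Kg_k^\lambda\qquad\text{for all }k. \tag{3.4}$$

So $\{z^k\}$ has a limit $z^\infty$, which lies in $\mathcal S$ by A1, and $\|z^k-z^\infty\|\le Kg_k^\lambda$. By (ii), $g_{k+1}^\lambda=O\bigl((g_k^\lambda)^{1+\lambda}\bigr)$, so the bounding sequence has Q-rate $1+\lambda$. ∎

## 4 Consequences of the Proof

Of the four assumptions, only A2 was used to obtain (3.1)–(3.3). In particular, (3.3) is the Tapia–Zhang–Ye step bound, which [14] quotes as its Theorem 2.1. The same inequalities show that one assumption can be omitted.

**Corollary 4.1.** *For Algorithm 1, Assumptions A2 and A3 imply A1.*

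**Proof.** We have $\varepsilon_k\le\bar\varepsilon:=(\sqrt n+nC^2g_0)/\gamma$. By A3 and the first inequality of (3.2), $\limsup g_{k+1}/g_k\le1-1/(1+\bar\varepsilon)<1$. ∎

They also give a Q-rate for the iterates. Results of this kind are due to Potra [8].

**Corollary 4.2.** *If A2–A4 hold and $\sigma^k=O(g_k)$, then*

$$\|z^{k+1}-z^\infty\|=O(\|z^k-z^\infty\|^{1+\lambda}).$$

*In particular, A2–A4 with $\lambda=1$ make the iterates converge Q-quadratically.*

**Proof.** Theorem 3.1 applies, by Corollary 4.1. The right side of (3.3) is now $O(g_k)$, so summing as in (3.4) gives $\|z^k-z^\infty\|=O(g_k)$. Conversely, (2.2) gives

$$g_k=g(z^k)-g(z^\infty)\le\|z^0\|\,\|z^k-z^\infty\|.$$

The claim now follows from Theorem 3.1(ii). ∎

## 5 Concluding Remarks

On a degenerate problem the matrix of the Newton system may become singular in the limit, and Lemma 2.2 shows why this does no harm. When the error in each component is measured relative to that component, solving the system magnifies the residual (2.4) by at most $1/\omega$. Under A2 this factor is $O(1/g_k)$. At a nearest solution the residual is $O(\sigma^kg_k+g_k^2)$. What remains is a relative error of order $\sigma^k+g_k$, and relative error is what the ratio test (1.3) measures.

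Theorem 3.1 gives sufficient conditions, and we have not discussed how to choose parameters that meet them. Zhang and Tapia [14, Section 4] construct such choices for $\lambda<1$. For $\lambda=1$ we prove, as they do, that the assumptions imply quadratic convergence. We make no claim about enforcing those assumptions on degenerate problems.
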